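# Private Social Recommendations for Everyone - How Many Common Neighbors Does It Take?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A social network makes recommendations to all of its users, and those users can compare what they receive. Known trade-offs between accuracy and privacy for the common neighbors utility concern a single recommendation. We determine the trade-off when every user receives one and the entire output must satisfy $\epsilon$-edge differential privacy.

Consider graphs with $n$ nodes and a known bound $d$ on the maximum degree. We seek the smallest $T$ such that every user whose best candidate has at least $T$ common neighbors with her can be given, in expectation, a $1-\delta$ fraction of her best utility. For large $d$, for $\epsilon,\delta\ge d^{-1/100}$, $\epsilon\le1$, and $\delta$ bounded away from 1, we prove that
$$T=\Theta\Big(\min\Big\{d,\ \frac{\log n}{\epsilon}+\frac{\log^2 d}{\epsilon\delta^2}\Big\}\Big).$$
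For constant $\epsilon$ and $\delta$, serving the whole network therefore costs only a constant factor more than serving one user exactly when $d\le e^{O(\sqrt{\log n})}$. The result is information-theoretic: our algorithm is not computationally efficient.

## 1. INTRODUCTION

Friend suggestions are commonly ranked by the number of common neighbors, so they carry information about other people's links. Machanavajjhala, Korolova and Das Sarma [16] studied what it costs to hide those links. They showed that an $\epsilon$-differentially private recommender can be accurate only for users with $\Omega(\log n/\epsilon)$ neighbors. For one user and constant accuracy, the Exponential mechanism matches this bound, since it succeeds once the best candidate has $O(\log n/\epsilon)$ common neighbors with her.

The attacker in [16] sees one recommendation. An appendix of that paper notes that further recommendations would strengthen the negative results, but does not say by how much. The difference could be large. In a graph of maximum degree $d$, an edge $\{x,y\}$ affects the utilities of all the friends of $x$ and $y$. Splitting the privacy budget among them raises the requirement to about $d\log n/\epsilon$ common neighbors, which no pair of nodes has. Approximate privacy replaces $d$ by roughly $\sqrt d$, which still excludes most users of a network with a wide range of degrees.

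We ask how many common neighbors a user needs if everyone is served and all the recommendations may be seen together. The answer is the sum of two terms. One pays for finding good candidates among $n$ nodes, and is the term from [16]. The other pays for telling candidates apart while everybody else is doing the same, and does not depend on $n$.

**Our Contributions.** We use the common neighbors utility throughout. The degree bound $d$ is public and is needed only for accuracy. The accuracy of each user is measured in expectation, as in [16].

- We determine the threshold for serving everyone up to a constant factor, jointly in $n,d,\epsilon,\delta$. This holds for large $d$, $d^{-1/100}\le\epsilon\le1$ and $d^{-1/100}\le\delta\le\delta_0<1$. (Theorem 1, Section 3.3)
- In that range we prove a lower bound of $\Omega(\log^2d/(\epsilon\delta^2))$. It holds even if the targets' own edges are public, and even for $(\epsilon,n^{-2})$-differential privacy. It does not assume that the algorithm is monotonic. (Section 4)
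- We give an inefficient mechanism for counting queries on a binary table in which single bits are protected. The error of each query depends on the size and overlap of the queries, but not on the total number of queries or columns. (Section 5.1)
- We use this mechanism to publish a scored list of candidates for every user. This gives the upper bound $O(\log n/\epsilon+\log^2d/(\epsilon\delta^2))$ for all $\epsilon\le 1$ and $\delta<1$. (Sections 5.2 and 5.3)

Proofs are outlined in the text and given in full in the appendices.

## 2. RELATED WORK

The utility function and the multiplicative notion of accuracy come from [16]. Jorgensen and Yu [13] make private recommendations to many users when the friendship graph is public and only preferences are protected. De and Chakrabarti [4] study private ranking for link prediction when designated node pairs are protected.

The best previous guarantees that we know for our problem are polynomial in $d$. One edge changes the table of common neighbor counts by $O(\sqrt d)$ in Euclidean norm. For constant $\delta$, Gaussian noise [6] therefore gives $(\epsilon,\eta)$-differential privacy with threshold $O(\sqrt{d\log n\log(1/\eta)}/\epsilon)$. Dong, Sun and Yi [5] adapt noise of this kind to the instance for general workloads of joins.

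One may instead treat each adjacency list as a record and apply private query release. Private multiplicative weights [11, 12] has recently been extended to relative error by Ghazi et al. [8]. It has also been brought to the square-root rate under pure privacy by Fitzsimons [7] and, efficiently, by Zou [21]. These bounds grow polynomially with the logarithm of the number of possible records, which here is about $d\log(n/d)$. Ghazi, Kumar, Manurangsi and Steinke [9] study query release when single attributes are protected, the setting of our Section 5.1. Their version of multiplicative weights controls errors averaged over attribute-disjoint queries, whereas we need a bound for each query.

Several of our tools are borrowed. We sample a history of multiplicative updates with the Exponential mechanism [17]. Fitzsimons [7] also samples such a history and also uses a Lipschitz upper envelope. His envelope is taken over databases, while ours is taken over a few coordinates of one record after each update. We identify histories that differ by commuting updates, following Cartier and Foata [2], and count them as in analyses of the algorithmic Lovász Local Lemma [14, 18]. Hashing to shrink a sparse private problem is also a known idea; see Blum and Roth [1].

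A product of two logarithms appears in the lower bounds of Hardt [10] for the maximum error of linear queries. Our lower bound concerns a weaker output, a single node per user that is good in expectation. It must also allow users to be recommended to one another. Hiding the location of a group of $\Theta(\log n/\epsilon)$ edges by group privacy is the idea behind [16], and Liu and Meng [15] use it for cuts.

## 3. MODEL

### 3.1 Recommendations for Everyone

Let $G$ be a simple undirected graph on a public set $V$ of $n$ nodes. Write $N_G(v)$ for the set of neighbors of $v$. The utility of recommending $i$ to the target $r$ is
$$C(r,i)=|N_G(r)\cap N_G(i)|,$$
and $u_{\max}(r)=\max_{i\ne r}C(r,i)$. A recommendation algorithm $R$ outputs a node $R_r\neq r$ for every $r\in V$. The choices for different targets may be correlated.

### 3.2 Privacy Definition

**Definition 1** ([6]). *An algorithm $R$ is $(\epsilon,\eta)$-differentially private if, for all graphs $G,G'$ that differ in one edge and all sets $S$ of outputs,*
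$$\Pr[R(G)\in S]\le e^\epsilon\Pr[R(G')\in S]+\eta .$$
*It is $\epsilon$-differentially private if this holds with $\eta=0$.*

The output is the whole vector $(R_r)_{r\in V}$, so the definition covers every coalition of users. We use post-processing, adaptive composition and group privacy in their standard forms [6]. In particular, if $G,G'$ differ in $t$ edges and $f$ takes values in $[0,1]$, then
$$\mathbb E f(R(G))\le e^{\epsilon t}\big(\mathbb E f(R(G'))+t\eta\big).\tag{1}$$

### 3.3 Problem Statement

**Definition 2 (Accuracy).** *An algorithm is $(1-\delta)$-accurate above $T$ for degree $d$ if, for every graph of maximum degree at most $d$ and every $r$ with $u_{\max}(r)\ge T$,*
$$\mathbb E\,C(r,R_r)\ge(1-\delta)\,u_{\max}(r).$$

**Definition 3 (Threshold).** *$T^*(n,d,\epsilon,\delta)$ is the least positive integer $T$ for which some $\epsilon$-differentially private algorithm is $(1-\delta)$-accurate above $T$ for degree $d$.*

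Since utilities are at most $d$, we always have $T^*\le d+1$.

**Theorem 1.** *Fix $\delta_0\in(0,1)$. There is a $d_0$ such that, whenever $d_0\le d<n$, $d^{-1/100}\le\epsilon\le1$ and $d^{-1/100}\le\delta\le\delta_0$,*
$$T^*(n,d,\epsilon,\delta)=\Theta\Big(\min\Big\{d,\ \frac{\ln n}{\epsilon}+\frac{\ln^2d}{\epsilon\delta^2}\Big\}\Big).$$
*The implied constants depend only on $\delta_0$. The same formula holds if $(\epsilon,n^{-2})$-differentially private algorithms are allowed.*

The lower bound is the larger of the bounds in Theorems 2 and 3. The upper bound follows from Corollary 1 and $T^*\le d+1$.

To interpret the theorem, fix $\epsilon$ and $\delta$. For one prescribed target, the Exponential mechanism has expected utility at least $u_{\max}(r)-2\ln n/\epsilon$. Together with Theorem 2, this shows that the threshold for one target is $\Theta(\min\{d,\ln n\})$. Serving all $n$ targets has the same order of threshold when $\ln d=O(\sqrt{\ln n})$. Beyond that point the threshold grows by a factor $\Theta(\ln^2d/\ln n)$, and it is $\Theta(\ln^2 n)$ when degrees are unrestricted.

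## 4. PRIVACY LOWER BOUNDS

### 4.1 Bound from One Target

The first bound is the argument of [16], restated for Definition 2.

**Theorem 2.** *Let $2\le d<n$ and $0<\delta<1$. If an $(\epsilon,n^{-2})$-differentially private algorithm is $(1-\delta)$-accurate above a positive integer $T$ for degree $d$, then*
$$T\ge\min\Big\{\frac d2,\ \frac1\epsilon\ln\frac{(1-\delta)(n-1)}3\Big\}.$$

### 4.2 Bound from Many Targets

**Theorem 3.** *Under the conditions of Theorem 1, if an $(\epsilon,n^{-2})$-differentially private algorithm is $(1-\delta)$-accurate above $T$ for degree $d$, then*
$$T=\Omega\Big(\frac{\ln^2d}{\epsilon\delta^2}\Big).$$

The targets in the proof are the lines of a projective plane. Each point is represented by $b\approx\ln d/\epsilon$ nodes, and a target is adjacent to the nodes of its points. Two lines meet in only one point, so the targets are poor recommendations for one another.

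We add polynomially many candidates, each adjacent to the nodes of a sparse random set of points. A line meets each such set in about $\lambda\approx\ln d/\delta^2$ points. For this value of $\lambda$, the luckiest candidate exceeds the mean by a factor $1+\Theta(\delta)$.

Whether a candidate holds a given point is encoded by only $b$ edges. Even after the output is seen, the probability of that event typically remains polynomially small. The incidence structure of the plane then implies that, for a typical line, no candidate looks much better than average given the output. So accuracy fails at utility $b\lambda$.

Only edges at the candidates vary in this construction. The bound therefore also holds when privacy is required only for edges not incident to the targets, as in the relaxed definition of [16]. The proofs are in Appendix A.

## 5. PRIVACY-PRESERVING ALGORITHMS

The algorithm maintains a public graph $H$ of node pairs that might have many common neighbors. It starts from the complete graph and repeatedly reduces the degree bound of $H$ to its square root. When that bound is polynomial in $d$, it estimates the remaining counts. Both tasks use the following mechanism.

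### 5.1 A Mechanism for Local Queries

A *table* consists of $N$ rows $x_1,\dots,x_N\in\{0,1\}^V$. In this subsection, two tables are adjacent if they differ in one bit. A *query* is a function $q:\{0,1\}^V\to\{0,1\}$ together with a nonempty set $A(q)\subseteq V$ of coordinates that determine its value. Its *count* is $c_q=\sum_jq(x_j)$.

A finite public family of queries is *$(k,m)$-local* if every $A(q)$ has at most $k$ elements and meets $A(q')$ for at most $m$ queries $q'$, including $q$ itself.

Fix such a family and a parameter $h\ge1$. Put
$$\kappa=\ln(3kN),\qquad \Lambda=\{h\}\cup\{\pm2^{-s}:0\le s\le\lceil\log_2N\rceil\}.$$
A *move* is a pair $\alpha=(q,\theta)$ with $\theta\in\Lambda$. It acts on positive functions $W$ on $\{0,1\}^V$ by
$$(\Phi_\alpha W)(x)=\max\big\{W(y)\,e^{\theta q(y)-\kappa|x-y|}\ :\ y\text{ agrees with }x\text{ outside }A(q)\big\},\tag{2}$$
where $|x-y|$ is the Hamming distance. This is a multiplicative update followed by smoothing in the coordinates that the update reads.

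Two moves *conflict* if their sets $A(q)$ meet. A *history* is a finite word of moves, where words are identified if they differ by swaps of adjacent non-conflicting moves. Given a history $\sigma$, apply its moves in order to the constant function 1 and normalize to obtain a probability distribution $P_\sigma$. Claim 3 shows that this is well defined.

**Definition 4. History mechanism:** *Sample a history $\sigma$ with probability*
$$\pi(\sigma)\ \propto\ (3m|\Lambda|)^{-|\sigma|}\prod_{j=1}^NP_\sigma(x_j)^{\epsilon/(2\kappa)},$$
*where $|\sigma|$ is its length. Output $Y_q=N\cdot\mathbb E_{x\sim P_\sigma}q(x)$ for every query $q$.*

**Theorem 4.** *Let $0<\epsilon\le1$. The History mechanism is well defined and is $\epsilon$-differentially private with respect to changing one bit. Let $0<\beta<1$ and*
$$L\ge\frac{3\kappa}{\epsilon}\ln\frac{75m\kappa^2}{\beta}.$$
*For each query $q$, with probability at least $1-\beta$, both of the following hold:*

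*(a) $|\sqrt{Y_q}-\sqrt{c_q}|\le3\sqrt L$.*

*(b) If $c_q\ge2L/h$, then $Y_q\ge e^{-h}$.*

Smoothing limits the effect of one bit on the likelihood, which gives privacy. For accuracy, suppose a history answers $q$ badly. Appending one move on $q$ then produces a much more probable history. Since appending a fixed move is injective, the bad histories have small total probability.

The identification of words is what removes $|V|$ from the bound. If all orders were counted separately, the penalty per move would have to exceed the total number of moves for $\pi$ to be normalizable in general. After identification, it only has to be a constant multiple of the number of conflicts per move. The proof is in Appendix B.

### 5.2 Shrinking the Set of Candidates

Let $d\ge2$, let $D\ge d^{40}$ be an integer, and let $H$ be a public graph on $V$ of maximum degree at most $D$.

**Definition 5. Survey$(H,D,\epsilon')$:** *Set $N=D^7$ and draw a uniformly random map $g:V\to\{1,\dots,N\}$. Form the table in which $x_j(v)=1$ if and only if $g(w)=j$ for some $w\in N_G(v)$. Use the following queries.*

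- *For each node $v$, the query $q_v(x)=x(v)$, with $A(q_v)=\{v\}$.*
- *For each edge $\{u,v\}$ of $H$, the query $q_{uv}$, with $A(q_{uv})=N_H(u)\cup N_H(v)$. It equals 1 when $x(u)=x(v)=1$ and $x$ has at most $d$ ones on each of $N_H(u)$ and $N_H(v)$.*

*Run the History mechanism with privacy parameter $\epsilon'/2$, $k=2D$, $m=4D^3$ and $h=\frac14\ln D$. Output its estimates $Y_v$ and $Y_{uv}$.*

Hashing makes the number of rows independent of $n$. The restriction to $d$ ones gives $\sum_{v\in N_H(u)}q_{uv}\le d\,q_u$ pointwise. All estimates come from one distribution, so
$$\sum_{v\in N_H(u)}Y_{uv}\le d\,Y_u.\tag{3}$$

**Lemma 1.** *For $0<\epsilon'\le1$, Survey is $\epsilon'$-differentially private on all graphs. Suppose $G$ has maximum degree at most $d$, and put*
$$L'=\frac{400\ln^2D}{\epsilon'},\qquad\tau'=\frac{3200\ln D}{\epsilon'}.$$
*For each node $r$, with probability at least $1-5D^{-2}$, all of the following hold:*

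*(a) $|\sqrt{Y_{rv}}-\sqrt{C(r,v)}|\le3\sqrt{L'}$ for every $v\in N_H(r)$.*

*(b) $Y_{rv}\ge D^{-1/4}$ for every $v\in N_H(r)$ with $C(r,v)\ge\tau'$.*

*(c) $Y_v\le2d+18L'$ for every $v\in N_H(r)\cup\{r\}$.*

The threshold in (b) has only one logarithm. It is too small for a pair to be estimated well. However, the pair still receives the tiny estimate $D^{-1/4}$, and by (3) few pairs at a node can receive even that much.

**Definition 6. Prune:** *After a survey, keep the edges of $H$ with $Y_{uv}\ge D^{-1/4}$. Then delete all kept edges at every node that has more than $\sqrt D$ kept edges.*

**Lemma 2.** *The pruned graph always has maximum degree at most $\sqrt D$. If (b) and (c) of Lemma 1 hold for $r$, and $G$ has maximum degree at most $d$, then every edge $\{r,v\}$ of $H$ with $C(r,v)\ge\tau'$ survives.*

### 5.3 Serving Everyone

Let $D_s=d^{40\cdot2^s}$, and let $S\ge0$ be the least integer with $D_S\ge n$.

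**Definition 7. Shortlist algorithm:** *Let $H_S$ be the complete graph. For $s=S,\dots,1$, run Survey$(H_s,D_s,\epsilon_s)$ with $\epsilon_s=2^{s-S-2}\epsilon$, and prune to obtain $H_{s-1}$. Finally run Survey$(H_0,D_0,\epsilon/2)$, and publish $H_0$ with the estimates on its edges. Recommend to $r$ its neighbor in $H_0$ with the largest estimate, or any other node if it has no such neighbor.*

From one round to the next, both $\ln D_s$ and $\epsilon_s$ are halved. All rounds thus have the same threshold, while their budgets form a geometric series.

**Theorem 5.** *Let $2\le d<n$ and $0<\epsilon\le1$. The Shortlist algorithm is $\epsilon$-differentially private on all graphs. There are numbers $\tau=O(\ln n/\epsilon)$ and $L_0=O(\ln^2d/\epsilon)$ with the following property. If $G$ has maximum degree at most $d$, then for each $r$, with probability at least $1-1/d$:*

*(a) every $i\neq r$ with $C(r,i)\ge\tau$ is in $N_{H_0}(r)$;*

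*(b) every $i\in N_{H_0}(r)$ has $|\sqrt{Y_{ri}}-\sqrt{C(r,i)}|\le3\sqrt{L_0}$.*

**Corollary 1.** *Under the same conditions, for every $0<\delta<1$, the Shortlist algorithm is $(1-\delta)$-accurate above $\max\{\tau,\,576L_0/\delta^2\}$ for degree $d$.*

The proofs are in Appendix C. The algorithm does not depend on $\delta$. Since the lists and scores are public, a user may also discard candidates of her choice, such as her existing friends. The proof of Corollary 1 then applies with the best remaining utility in place of $u_{\max}(r)$.

## 6. EXTENSIONS AND FUTURE WORK

Our constants are large, and we have no efficient way to sample from the History mechanism. It is open whether the bound of Theorem 1 can be attained in polynomial time.

Our guarantee holds for each user separately. Requiring all users to succeed in the same run is a stronger demand, and we have not determined its threshold. Real networks also contain hubs, so it would be useful to replace $d$ by a quantity that depends only on the surroundings of the target. Finally, the lower bound of [16] extends to weighted paths with $\gamma=o(1/d)$. We do not know the threshold for serving everyone under that utility.

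# APPENDIX

## A. PROOFS FOR THE LOWER BOUNDS

**Proof of Theorem 2**

Suppose $T\le d/2$. Let $G$ consist of a star with center $r$ and $T$ leaves, together with $n-T-1\ge(n-1)/2$ isolated nodes. Some isolated node $x$ is recommended to $r$ with probability at most $2/(n-1)$.

Form $G'$ by joining $x$ to all the leaves. Its maximum degree is at most $d$. In $G'$ the node $x$ has utility $T$ for $r$, and all other candidates have utility zero. By accuracy and (1),
$$1-\delta\le e^{\epsilon T}\Big(\frac2{n-1}+\frac T{n^2}\Big)\le\frac{3e^{\epsilon T}}{n-1}.\qquad\square$$

**Proof of Theorem 3**

All estimates below are for $d$ sufficiently large in terms of $\delta_0$. Define $a$ by
$$(1-\delta)^2(1+a)=1+2\delta,$$
so that $\delta\le a\le4\delta/(1-\delta_0)^2$. Choose a prime $p$ with $d^{1/3}/2\le p\le d^{1/3}$ [19], and set
$$\lambda=\frac{\ln p}{100a^2},\qquad\rho=\frac\lambda{p+1},\qquad b=\Big\lfloor\frac{\ln p}{4\epsilon}\Big\rfloor,\qquad K=\lfloor p^{1/4}\rfloor .$$
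The assumptions give $\epsilon,\delta\ge(2p)^{-0.03}$. Hence
$$1\le\lambda=O(p^{0.06}\ln p),\qquad a\lambda\ge1,\qquad\rho\le\tfrac12,\qquad\frac{\ln p}{8\epsilon}\le b=O(p^{0.03}\ln p).$$

The projective plane of order $p$ has $M=p^2+p+1$ points and $M$ lines [3]. Each line has $p+1$ points, and each point lies on $p+1$ lines. Two distinct points lie on exactly one line, and two distinct lines meet in exactly one point.

Create $b$ copies of each point, a target node for each line, and $K$ candidate nodes. Join each line to all copies of its points. For each candidate $i$, draw a set $X_i$ that contains every point independently with probability $\rho$, independently for different $i$. Join $i$ to all copies of the points of $X_i$.

This uses $M(b+1)+K\le d$ nodes, so all degrees are at most $d$. Add isolated nodes to reach $n$.

For a line $r$, put $Z_{ri}=|r\cap X_i|$. This is binomial with mean $\lambda$. Candidate $i$ has utility $bZ_{ri}$ for $r$, another line has utility $b$, and all remaining nodes have utility zero.

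**Claim 1.** *For every line $r$, with probability at least $1-\delta$ we have $\max_iZ_{ri}\ge(1+a)\lambda$.*

*Proof.* Let $j=\lceil(1+a)\lambda\rceil$. Since $j^2=o(p)$,
$$\Pr[Z_{ri}=j]\ge\frac{\lambda^j}{j!}\Big(1-\frac j{p+1}\Big)^j(1-\rho)^{p+1}=(1-o(1))\frac{e^{-\lambda}\lambda^j}{j!}.$$
We have $j!\le e\sqrt j\,(j/e)^j$ (see [20]) and $\ln(j/\lambda)\le j/\lambda-1$. Therefore
$$\frac{e^{-\lambda}\lambda^j}{j!}\ge\frac{\exp(-(j-\lambda)^2/\lambda)}{e\sqrt j}.$$
Now $j-\lambda\le a\lambda+1\le2a\lambda$, so $(j-\lambda)^2/\lambda\le0.04\ln p$. As $j=O(p^{0.06}\ln p)$, it follows that $\Pr[Z_{ri}=j]\ge p^{-1/8}$. The $K$ candidates are independent, so all of them fall short with probability at most $\exp(-Kp^{-1/8})\le\delta$. $\square$

**Claim 2.** *For every $(\epsilon,n^{-2})$-differentially private algorithm, some line $r$ has $\mathbb E\,C(r,R_r)\le(1+\delta)b\lambda$. The expectation is over both the graph and the algorithm.*

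*Proof.* Let $O$ be the entire output, and put $\mu_{ix}=\Pr[x\in X_i\mid O]$. With all other memberships fixed, adding $x$ to $X_i$ adds $b$ edges. Apply (1) to the function $\mu_{ix}$ of the output and average over the other memberships:
$$\mathbb E[\mu_{ix}\mid x\in X_i]\le e^{\epsilon b}\big(\mathbb E[\mu_{ix}\mid x\notin X_i]+bn^{-2}\big)\le p^{1/4}(2\rho+\rho).$$
Here we used $\mathbb E\mu_{ix}=\rho$, $\Pr[x\notin X_i]\ge\frac12$, and $bn^{-2}\le1/n\le\rho$. Consequently
$$\mathbb E\mu_{ix}^2=\mathbb E\big[\mu_{ix}\mathbf 1\{x\in X_i\}\big]\le3\rho^2p^{1/4}.$$

Let $v_{ix}=\mu_{ix}-\rho$, so that $\mathbb Ev_{ix}^2\le3\rho^2p^{1/4}$. Also $\sum_xv_{ix}$ is the conditional expectation of $|X_i|-M\rho$ given $O$, so its second moment is at most $M\rho$.

For a line $r$, put $v_i(r)=\sum_{x\in r}v_{ix}=\mathbb E[Z_{ri}\mid O]-\lambda$. Counting the lines through one point and through two points gives
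$$\sum_rv_i(r)^2=p\sum_xv_{ix}^2+\Big(\sum_xv_{ix}\Big)^2 .$$
Taking expectations and summing over $i$,
$$\frac1M\sum_r\mathbb E\sum_iv_i(r)^2\le K\big(3\rho^2p^{5/4}+\rho\big)\le4K\lambda^2p^{-3/4}\le4\lambda^2p^{-1/2}.$$
Fix a line $r$ for which $\mathbb E\sum_iv_i(r)^2\le4\lambda^2p^{-1/2}$.

The output $O$ determines $R_r$. If $R_r$ is a candidate $i$, its conditional expected utility is $b(\lambda+v_i(r))$. Otherwise its utility is at most $b\le b\lambda$. In both cases the conditional expected utility is at most $b\lambda+b(\sum_iv_i(r)^2)^{1/2}$. By Jensen's inequality,
$$\mathbb E\,C(r,R_r)\le b\lambda(1+2p^{-1/4})\le(1+\delta)b\lambda.\qquad\square$$

Now suppose the algorithm is $(1-\delta)$-accurate above some $T\le b\lambda$. On the event in Claim 1 we have $u_{\max}(r)\ge(1+a)b\lambda\ge T$. Thus every line satisfies
$$\mathbb E\,C(r,R_r)\ge(1-\delta)^2(1+a)b\lambda=(1+2\delta)b\lambda,$$
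contradicting Claim 2. Hence
$$T>b\lambda\ge\frac{\ln^2p}{800\,\epsilon a^2}=\Omega\Big(\frac{\ln^2d}{\epsilon\delta^2}\Big).\qquad\square$$

## B. PROOFS FOR THE HISTORY MECHANISM

Call a positive function $W$ *smooth* if flipping one coordinate changes $\ln W$ by at most $\kappa$. We will use $\kappa\ge1$ and
$$|\Lambda|\le2\log_2N+5\le5\kappa.$$

**Claim 3.** *Non-conflicting moves commute, and every move preserves smoothness. Hence $P_\sigma$ is well defined and smooth.*

*Proof.* Let $(q,\theta)$ and $(q',\theta')$ be non-conflicting. Since $A(q)$ and $A(q')$ are disjoint, applying the two moves in either order gives
$$\max_y\ W(y)\,e^{\theta q(y)+\theta'q'(y)-\kappa|x-y|},$$
where $y$ ranges over vectors that agree with $x$ outside $A(q)\cup A(q')$.

For smoothness, consider (2). Flipping a coordinate of $x$ in $A(q)$ leaves the set of admissible $y$ unchanged and changes each distance by one. If we flip a coordinate outside $A(q)$, flip it in each admissible $y$ as well. Then $q(y)$ and $|x-y|$ are unchanged, and $\ln W(y)$ changes by at most $\kappa$. In both cases the logarithm of the maximum changes by at most $\kappa$. $\square$

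Put $\Delta=m|\Lambda|$ and $z=1/(3\Delta)$. Each move conflicts with at most $\Delta$ moves, including itself. Write $\sigma\alpha$ for the history obtained by appending the move $\alpha$ to $\sigma$.

**Claim 4.** *For each move $\alpha$, the map $\sigma\mapsto\sigma\alpha$ is injective. Moreover, $\sum_\sigma z^{|\sigma|}<\infty$.*

*Proof.* Take two words that contain $\alpha$ and differ by one allowed swap. Deleting the last occurrence of $\alpha$ from each gives words that are equal or differ by one allowed swap. This deletion is therefore defined on histories, and it recovers $\sigma$ from $\sigma\alpha$.

For the sum, we use the normal form of [2]. In a word, give each occurrence a level: one more than the largest level of an earlier occurrence that conflicts with it, or 1 if there is none. Conflicting occurrences have increasing levels, so the word can be sorted by level using allowed swaps. The moves on one level are distinct and commute. Thus a history is determined by its sequence $J_1,J_2,\dots$ of nonempty level sets. These satisfy $J_{l+1}\subseteq\Gamma(J_l)$, where $\Gamma(I)$ is the set of moves that conflict with some move of $I$.

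For a set $I$ of moves, let $f_t(I)$ be the sum of $z^{|J_1|+|J_2|+\cdots}$ over all sequences of at most $t$ nonempty sets with $J_1\subseteq\Gamma(I)$ and $J_{l+1}\subseteq\Gamma(J_l)$. We include the empty sequence, so $f_0(I)=1$. If $f_t(J)\le2^{|J|}$ for all $J$, then
$$f_{t+1}(I)=1+\sum_{\emptyset\ne J\subseteq\Gamma(I)}z^{|J|}f_t(J)\le(1+2z)^{\Delta|I|}\le e^{2|I|/3}\le2^{|I|}.$$
So the bound holds for all $t$. Take $I$ to be the set of all moves and let $t\to\infty$. $\square$

Let $\ell(\sigma)=\sum_j\ln P_\sigma(x_j)$ be the log-likelihood of the table, and let $Y_q(\sigma)$ be the estimate produced by $\sigma$. For a move $\alpha=(q,\theta)$, define
$$F_\alpha(\sigma)=\theta c_q-(e^\theta-1)Y_q(\sigma).$$

**Claim 5.** *$\ell(\sigma\alpha)-\ell(\sigma)\ge F_\alpha(\sigma)-1$.*

*Proof.* The operator $\Phi_\alpha$ commutes with multiplication by positive constants. Hence $P_{\sigma\alpha}=\Phi_\alpha P_\sigma/B$, where $B=\sum_x(\Phi_\alpha P_\sigma)(x)$.

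Choosing $y=x$ in (2) gives $(\Phi_\alpha P_\sigma)(x)\ge P_\sigma(x)e^{\theta q(x)}$. Bounding the maximum in (2) by a sum gives
$$B\le(1+e^{-\kappa})^k\sum_yP_\sigma(y)e^{\theta q(y)}=(1+e^{-\kappa})^k\Big(1+(e^\theta-1)\frac{Y_q(\sigma)}N\Big).$$
Therefore
$$\ell(\sigma\alpha)-\ell(\sigma)\ge\theta c_q-N\ln B\ge F_\alpha(\sigma)-Nke^{-\kappa},$$
and $Nke^{-\kappa}=1/3$. $\square$

**Proof of Theorem 4**

The weight of $\sigma$ is $z^{|\sigma|}e^{\epsilon\ell(\sigma)/(2\kappa)}$. Since $\ell\le0$, the weights have a finite sum by Claim 4.

By Claim 3, changing one bit changes $\ell(\sigma)$ by at most $\kappa$. Each weight, and hence their sum, changes by a factor of at most $e^{\epsilon/2}$. This proves privacy.

For accuracy, fix a move $\alpha$. By injectivity and Claim 5,
$$1\ge\sum_\sigma\pi(\sigma\alpha)\ge z\ \mathbb E_{\sigma\sim\pi}\exp\Big(\frac{\epsilon}{2\kappa}\big(F_\alpha(\sigma)-1\big)\Big).$$
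The assumption on $L$ implies $L-1\ge(2\kappa/\epsilon)\ln(75m\kappa^2/\beta)$. By Markov's inequality,
$$\Pr[F_\alpha(\sigma)>L]\le3m|\Lambda|\cdot\frac\beta{75m\kappa^2}\le\frac\beta{|\Lambda|}.$$
So for a fixed query $q$, with probability at least $1-\beta$,
$$\theta c_q-(e^\theta-1)Y_q\le L\qquad\text{for all }\theta\in\Lambda.\tag{4}$$

To prove (b), take $\theta=h$. If $hc_q\ge2L$, then (4) gives $e^hY_q\ge L\ge1$.

To prove (a), take $\theta=\pm t$, where $t=2^{-s}$ and $0\le s\le\lceil\log_2N\rceil$. Since $e^\theta-1\le\theta+\theta^2$ for $|\theta|\le1$, (4) gives
$$|c_q-Y_q|\le tY_q+L/t.$$

If $Y_q\le L$, choose $t=1$. Then $|\sqrt{c_q}-\sqrt{Y_q}|\le\sqrt{|c_q-Y_q|}\le\sqrt{2L}$.

Otherwise $1/N\le\sqrt{L/Y_q}<1$, because $Y_q\le N$ and $L\ge1$. Let $t$ be the largest power of two not exceeding $\sqrt{L/Y_q}$; it is one of the permitted values. Then $|c_q-Y_q|\le3\sqrt{LY_q}$, and dividing by $\sqrt{c_q}+\sqrt{Y_q}$ proves (a). $\square$

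## C. PROOFS FOR THE SHORTLIST ALGORITHM

Throughout this appendix, $D\ge d^{40}\ge2^{40}$.

**Proof of Lemma 1**

Each set $A(q)$ has at most $2D$ elements. If a node $w$ lies in $A(q_{uv})$, then $u$ or $v$ is a neighbor of $w$ in $H$. So $w$ lies in $A(q)$ for at most $D^2+1$ queries. Each $A(q)$ therefore meets at most $2D(D^2+1)\le4D^3$ such sets, and the family is $(2D,4D^3)$-local.

Changing the edge $\{v,w\}$ of $G$ can change only the bits $x_{g(w)}(v)$ and $x_{g(v)}(w)$. By Theorem 4 and group privacy, the survey is $\epsilon'$-differentially private for every fixed $g$, and hence for random $g$.

Take $\beta=D^{-3}$. We have $\kappa=\ln(6D^8)\le9\ln D$ and $\ln(75m\kappa^2/\beta)=\ln(300\kappa^2D^6)\le7\ln D$. With privacy parameter $\epsilon'/2$, the lower bound on $L$ required by Theorem 4 is at most $378\ln^2D/\epsilon'$. So we may use $L=L'$. Note that $2L'/h=\tau'$ and $e^{-h}=D^{-1/4}$.

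Now suppose $G$ has maximum degree at most $d$. Fix $v\in N_H(r)$, and put
$$A=A(q_{rv}),\qquad U=\bigcup_{u\in A}N_G(u).$$
Then $|U|\le2Dd\le2D^2$. So $g$ is injective on $U$ except with probability at most $2D^4/N=2D^{-3}$.

Assume that it is injective. If $j\notin g(U)$, row $j$ is zero on $A$. If $j=g(w)$ with $w\in U$, its restriction to $A$ is the indicator of $N_G(w)\cap A$, which has at most $d$ elements. For such a row, $q_{rv}(x_j)=1$ exactly when $w$ is a common neighbor of $r$ and $v$. All common neighbors lie in $U$, so the count of $q_{rv}$ equals $C(r,v)$. Theorem 4 now gives (a) and (b) for this $v$, with total failure probability at most $3D^{-3}$.

For every $g$ and every node $v$, the count of $q_v$ is at most $|N_G(v)|\le d$. Theorem 4(a) then gives
$$Y_v\le(\sqrt d+3\sqrt{L'})^2\le2d+18L',$$
except with probability $D^{-3}$.

The total failure probability for $r$ is at most $3D\cdot D^{-3}+(D+1)D^{-3}\le5D^{-2}$. $\square$

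**Proof of Lemma 2**

The degree bound holds by construction. Let $\{r,v\}$ be an edge of $H$ with $C(r,v)\ge\tau'$. It is kept in the first step by Lemma 1(b).

Since $\tau'\le C(r,v)\le d$, we have $L'=\frac18\tau'\ln D\le\frac18d\ln D$. For $u\in\{r,v\}$, Lemma 1(c) therefore gives $Y_u\le3d\ln D$. By (3), the number of kept edges at $u$ is at most
$$D^{1/4}\,d\,Y_u\le3d^2D^{1/4}\ln D\le D^{1/2}.$$
The last step uses $d^2\le D^{1/20}$ and $3\ln D\le D^{1/5}$. So the edge is not deleted at either endpoint. $\square$

**Proof of Theorem 5**

We have $D_{s-1}=\sqrt{D_s}$. By Lemma 2, $H_s$ has maximum degree at most $D_s$ on every input, so each survey is defined. The privacy parameters sum to
$$\frac\epsilon2+\sum_{s=1}^S2^{s-S-2}\epsilon\le\epsilon,$$
and privacy follows by adaptive composition.

In each round $s\ge1$, the threshold of Lemma 1 is
$$\frac{3200\ln D_s}{\epsilon_s}=\frac{12800\ln D_S}{\epsilon}=:\tau.$$
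If $S=0$ then $D_S=d^{40}<n^{40}$, and otherwise $D_S=D_{S-1}^2<n^2$. Thus $\tau=O(\ln n/\epsilon)$. In the final survey, the parameter $L'$ equals
$$L_0:=\frac{800\ln^2D_0}{\epsilon}=O\Big(\frac{\ln^2d}\epsilon\Big).$$

Fix $r$. Each survey uses fresh randomness, so Lemma 1 applies conditionally on the earlier rounds. Its conclusions hold for $r$ in all the surveys, except with probability at most
$$\sum_{s=0}^S5D_s^{-2}\le10D_0^{-2}\le1/d.$$
On this event, every pair $\{r,i\}$ with $C(r,i)\ge\tau$ starts in $H_S$ and survives every round by Lemma 2. This proves (a). Statement (b) is Lemma 1(a) for the final survey. $\square$

**Proof of Corollary 1**

Let $u=u_{\max}(r)\ge\max\{\tau,576L_0/\delta^2\}$, and let $i^*$ attain this utility. On the event in Theorem 5, $i^*$ is on the list of $r$. The recommended node $i$ has $Y_{ri}\ge Y_{ri^*}$, so
$$\sqrt{C(r,i)}\ge\sqrt u-6\sqrt{L_0}\ge(1-\delta/4)\sqrt u .$$
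Hence $C(r,i)\ge(1-\delta/2)u$.

Since $d\ge u\ge576/\delta^2$, the event fails with probability at most $1/d\le\delta/2$. The expected utility is therefore at least $(1-\delta/2)^2u\ge(1-\delta)u$. $\square$
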